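# A Behavioural Pseudometric without Discount Can Read the Digits of a Transition Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Breugel, Sharma and Worrell showed how to approximate the undiscounted behavioural distances of a probabilistic transition system. Their method also applies if some states toss a coin with a common unknown bias $x$. We show that a distance can depend on $x$ in an almost arbitrary way. Given a Boolean circuit with $k$ inputs and $\epsilon>0$, we construct, in time polynomial in the circuit size and $1/\epsilon$, an unlabelled, almost surely terminating system of out-degree at most $k+1$. For all $x$ outside a set of measure $\epsilon$, one of its distances is within $\epsilon$ of the value of the circuit on the first $k$ binary digits of $x$. The construction also shows that the infimum and supremum of a distance over all biases are NP-hard to approximate within any additive constant below $\frac12$.

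The dependence on the out-degree is essentially optimal. For $n$ states and out-degree $D$, the first $D+O(\log(n/\epsilon))$ digits determine the distances up to $\epsilon$, outside a set of biases of measure $\epsilon$. The extreme distances can be approximated in time $2^D$ times a polynomial in the input size and $1/\epsilon$, and under the strong exponential time hypothesis the base 2 cannot be lowered.

## 1. Introduction

The behavioural pseudometrics of Desharnais, Gupta, Jagadeesan and Panangaden [5] measure how far two states of a probabilistic transition system are from being bisimilar. They come with a discount factor $\delta\in(0,1]$. Van Breugel, Sharma and Worrell [2] gave the first algorithm that approximates the distances for $\delta=1$. They express "the distance is at most $\theta$" as an existential sentence over the reals and then bisect. Chen, van Breugel and Worrell [4] later computed the distances exactly in polynomial time.

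Both papers assume that the transition probabilities are known rationals. In practice they are often rounded, estimated or yet to be chosen. We study the case of a *single* unknown: some states toss a coin of bias $x$, and all other probabilities are given. Two questions arise. How many digits of $x$ are needed to approximate a distance? And can one approximate the least or greatest distance as $x$ varies?

The algorithm of [2] approximates the least distance in polynomial space, since we can add $\exists x\in[0,1]$ to its sentence. There are reasons to hope that this, too, can be improved to polynomial time. For a fixed $\delta<1$, the distances are Lipschitz in $x$, so a small grid of biases suffices. Reachability in Markov chains with a fixed number of parameters can be decided in polynomial time [8]. For Markov decision processes, Junges et al. [11] place the corresponding problem in NP.

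The closest hardness results are those of Kiefer and Tang. They show that choosing a memoryless strategy of a labelled Markov decision process is NP-complete if the goal is distance zero [12], and $\exists\mathbb R$-complete if the goal is a distance below a threshold [13]. Their reductions use an unbounded number of unknowns. It is also known that undiscounted distances of labelled Markov chains can be discontinuous in the probabilities [10], and Fatmi et al. [6] characterize the points where this happens. These results do not say how the distance behaves at a typical bias.

Our main contribution is a construction that makes a distance evaluate any given circuit on the binary digits of $x$, for most $x$ (Theorem 5.4). It has two consequences, each with a matching upper bound.

- In a system of out-degree $D$ and size polynomial in $D$, changing digit $D-1$ of the bias can move a distance from almost zero to almost one, or back, for 99% of all biases.
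- It is NP-hard to tell whether a distance is almost zero for some bias or almost one for every bias. The same holds with zero and one exchanged.

Our systems are unlabelled, as in [2], and their distances are continuous in $x$. Many states share the bias, the out-degree grows with the number of digits read, and the expected time to termination is exponential. Section 6 shows that the last two features cannot be avoided.

We first develop a small arithmetic of distances. With it we build an acyclic system that extracts the digits one at a time, but whose distances are exponentially small. Finally, we amplify them.

## 2. Systems and pseudometrics

We write distributions as convex combinations of states.

**Definition 2.1.** A *coin system* consists of a finite set of states, each of which is *terminal* or *live*. Each live state $s$ has a successor distribution $\pi_x(s)$, which is either

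- a fixed distribution with rational probabilities, written in binary, or
- of the form $x\,t+(1-x)\,t'$ for distinct states $t,t'$.

The *out-degree* is the largest number of successors of a state. The system has *duration at most $H$* if, for every state and every $x\in[0,1]$, the expected number of steps to termination is at most $H$.

For each $x\in[0,1]$ we obtain a probabilistic transition system. We denote its undiscounted behavioural pseudometric, called $d_1$ in [2], by $d^x$. We omit $x$ when it is fixed. Making terminal states absorbing and giving them their own label yields a labelled Markov chain with the same distances. Hence our lower bounds also hold for chains with two labels.

A *coupling* of distributions $\mu,\nu$ is a distribution on pairs with marginals $\mu,\nu$. For a function $g$ on pairs, let $\mathcal K(g)(\mu,\nu)$ be the least expectation of $g$ under a coupling. By [2, Section 4], $d$ is the pointwise least pseudometric satisfying

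$$
d(s,t)=\begin{cases}0&\text{if both states are terminal,}\\ 1&\text{if exactly one is terminal,}\\ \mathcal K(d)(\pi(s),\pi(t))&\text{if both are live.}\end{cases}
$$

The discounted pseudometric $d_\delta$ satisfies this equation with the right-hand side multiplied by $\delta$. A distance depends only on the states reachable from the two given ones, and a state has distance zero to its copy in a copy of the system.

We use four standard properties. The first two follow from Kantorovich–Rubinstein duality and the others from the definition.

- **(K1)** $\mathcal K(d)$ is a pseudometric.
- **(K2)** If $\mu-\nu=\theta(s-t)$, then $\mathcal K(d)(\mu,\nu)=|\theta|\,d(s,t)$.
- **(K3)** $\mathcal K(d)(\sum_i p_is_i,\sum_i p_it_i)\le\sum_i p_i\,d(s_i,t_i)$.
- **(K4)** $\mathcal K(d)(\frac12s+\frac12s',\frac12t+\frac12t')=\frac12\min\{d(s,t)+d(s',t'),\ d(s,t')+d(s',t)\}$.

We write $[\mu]$ for a fresh live state with successor distribution $\mu$. We fix a terminal state $\bot$ and put $o=[\bot]$.

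**Example 2.2.** By (K2), the states $[x\,o+(1-x)\bot]$ and $[\frac12o+\frac12\bot]$ have distance $|x-\frac12|$.

A *policy* $\omega$ chooses a coupling of $\pi(s),\pi(t)$ for each pair of live states. It defines a Markov chain on pairs, which stops as soon as a component is terminal. A *mismatch* is a pair with exactly one terminal component. Let $p^\omega(s,t)$ be the probability of stopping in a mismatch.

**Proposition 2.3** ([4]). *We have $d(s,t)=\min_\omega p^\omega(s,t)$. For rational probabilities, $d$ can be computed exactly in polynomial time.*

The minimum is attained by a *vertex policy*, one that chooses vertices of the polytopes of couplings. Indeed, let $\omega$ choose vertices that attain $\mathcal K(d)$. Then $d$ solves the linear equations of which $p^\omega$ is the least nonnegative solution.

We will also use the following observation. Suppose that a finite Markov chain $(a_i)$ stops at a time $\tau$ with $\mathbb E\tau\le H$. Suppose that, at every state where it has not stopped, a function $g$ exceeds its expected next value by at most $\eta\ge0$. Summing over the steps gives

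$$
g(a_0)\le\eta H+\mathbb E\,g(a_\tau).\tag{1}
$$

**Definition 2.4.** The *digits* $b_j$ and *remainders* $y_j$ of $x\in[0,1]$ are defined by

$$
y_1=x,\qquad b_j=\begin{cases}1&\text{if }y_j\ge\frac12,\\0&\text{otherwise,}\end{cases}\qquad y_{j+1}=2y_j-b_j.
$$

We call $x$ *$(\gamma,k)$-regular* if $|y_j-\frac12|\ge\gamma$ for $1\le j\le k$.

Thus $x=\sum_{i<j}b_i2^{-i}+2^{1-j}y_j$. If $x$ is uniformly distributed, so is each $y_j$. The biases that are not $(\gamma,k)$-regular therefore have measure at most $2\gamma k$.

## 3. An arithmetic of distances

In this section and the next, new states only have transitions to existing ones. The system therefore stays acyclic, and existing distances never change. Since the distances shrink as the construction proceeds, we measure them in explicit units.

**Definition 3.1.** A *twin* $X$ is an ordered pair $(X^0,X^1)$ of live states together with a rational *unit* $u\in(0,1]$ that does not depend on $x$. Superscripts are read modulo 2. For twins $X,Y$ of unit $u$ and a bit $b$, we put

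$$
\|X\|=\frac{d(X^0,X^1)}u,\qquad \|X,Y\|=\max_{c\in\{0,1\}}\frac{d(X^c,Y^c)}u,\qquad X\oplus b=(X^b,X^{b+1}).
$$

**Example 3.2.** The twin $I=(o,[o])$ of unit 1 satisfies $\|I\|=d(\bot,o)=1$.

For rational $\theta\in(0,1]$, we *rescale* a twin from unit $u$ to unit $\theta u$ by replacing each $X^c$ with $[\theta X^c+(1-\theta)\bot]$. By (K2), this preserves $\|X\|$. It also preserves $\|X,Y\oplus b\|$ if both twins are rescaled. Whenever a step combines several twins, we first rescale all of them to the least of their units.

For live states $s,t$, define

$$
\langle s,t\rangle=\Big[\tfrac12\big[\tfrac12\bot+\tfrac12s\big]+\tfrac12\big[\tfrac12o+\tfrac12t\big]\Big].
$$

**Proposition 3.3.** $d(\langle s,t\rangle,\langle s',t'\rangle)=\frac14\big(d(s,s')+d(t,t')\big)$.

*Proof.* By (K2), the two first successors have distance $\frac12d(s,s')$ and the two second successors have distance $\frac12d(t,t')$. A first and a second successor have distance at least $\frac12$, because every coupling pairs mass $\frac12$ on $\bot$ with live states. Now apply (K4). ∎

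**Definition 3.4.** For twins $X,Y$ of unit $u$, the twins $X+Y$ and $X*Y$ of unit $u/4$ are given by

$$
(X+Y)^c=\langle X^c,Y^c\rangle,\qquad (X*Y)^c=\big[\tfrac12\langle X^0,Y^c\rangle+\tfrac12\langle X^1,Y^{c+1}\rangle\big].
$$

The second operation is a probabilistic form of the parity gadget of Cai, Fürer and Immerman [3]. Similar gadgets serve as gates in the proofs that bisimilarity is P-hard [1, 4]. We need their quantitative behaviour.

**Proposition 3.5.** *For twins of a common unit and bits $a,b$:*

1. $\|X+Y\|=\|X\|+\|Y\|$;
2. $\|X*Y\|=\min\{\|X\|,\|Y\|\}$;
3. $\|X*Y,\ (X'*Y')\oplus(a+b)\|\le\|X,X'\oplus a\|+\|Y,Y'\oplus b\|$.

*Proof.* Part 1 is Proposition 3.3. For part 2, consider the two matchings in (K4). One pairs states that differ only in their $Y$-component and has expected cost $\frac14d(Y^0,Y^1)$. The other has expected cost $\frac14d(X^0,X^1)$.

For part 3, and for $e=0,1$, match the successor $\langle X^e,Y^{c+e}\rangle$ of $(X*Y)^c$ with the successor $\langle X'^{\,e+a},Y'^{\,c+e+b}\rangle$ of $(X'*Y')^{c+a+b}$. Then apply (K3) and Proposition 3.3. ∎

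## 4. Reading the digits

Fix $k\ge1$ and rationals $0<\sigma\le\frac1{16}$ and $0<\eta\le1$. For $0\le j\le k$, let

$$
\eta_j=\eta\,(\sigma2^{-k})^{k-j}.
$$

We store each digit as the orientation of a twin relative to a common reference twin.

**Definition 4.1.** A *register of length $j$* consists of twins $R_0,\dots,R_j$ of a common unit such that, for every $(2\sigma,j)$-regular $x$,

$$
\|R_0\|\ge1\qquad\text{and}\qquad\|R_i,R_0\oplus b_i\|\le\eta_j\quad(1\le i\le j).
$$

A register lets us subtract the stored digits from $x$ and compare the remainder with a constant. One subtraction separates the two outcomes only by a small factor. The next proposition repeats it, so that this factor is raised to a high power. All repetitions refer to the same register, which keeps the system small.

**Proposition 4.2.** *Let $1\le j\le k$, let $z\in\{0,\frac12,1\}$, and let $r\in[\sigma,1]$ be rational. Given a register of length $j-1$, we can add $O(k\sigma^{-1}\log(1/\eta_0))$ states, each with at most $j+1$ successors, to obtain a twin $T_j(z,r)$ such that, for every $(2\sigma,j-1)$-regular $x$:*

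- *if $|y_j-z|\ge r+\sigma$, then $\|T_j(z,r)\|\ge1$;*
- *if $|y_j-z|\le r-\sigma$, then $\|T_j(z,r)\|\le\eta_j$.*

*Proof.* We describe one round, which turns a twin $P$ into a twin $Q$ and adds $O(k)$ states. Form the twins $V_i=R_i*P$ for $0\le i<j$, and let $u$ be their common unit. Define $Q$, with unit $2^{1-j}ru$, by

$$
\begin{aligned}
Q^0&=\big[x\,V_0^1+(1-x)\,V_0^0\big],\\
Q^1&=\Big[\sum_{i=1}^{j-1}2^{-i}\,V_i^0+2^{1-j}\big(z\,V_0^1+(1-z)\,V_0^0\big)\Big].
\end{aligned}
$$

Let $x$ be $(2\sigma,j-1)$-regular. Proposition 3.5(3) gives $d(V_i^0,V_0^{b_i})\le\eta_{j-1}u$ for $1\le i<j$. By (K3), the distribution $\pi(Q^1)$ is therefore within $\eta_{j-1}u$ of

$$
a\,V_0^1+(1-a)\,V_0^0,\qquad\text{where }a=\sum_{i<j}b_i2^{-i}+2^{1-j}z.
$$

By (K1) and (K2), $d(Q^0,Q^1)$ is within $\eta_{j-1}u$ of $|x-a|\,u\,\|V_0\|$. We have $|x-a|=2^{1-j}|y_j-z|$ and $2^{j-1}\eta_{j-1}\le\sigma\eta_j/2$. Dividing by the unit of $Q$ and using Proposition 3.5(2), we get

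$$
\left|\,\|Q\|-\frac{|y_j-z|}{r}\min\{\|R_0\|,\|P\|\}\right|\le\frac\sigma r\cdot\frac{\eta_j}2.\tag{2}
$$

Let $T_j(z,r)$ be the result of $\ell=\lceil\sigma^{-1}\rceil\lceil\log_2(1/\eta_0)\rceil$ rounds, starting from $I$. We consider the two cases.

- Assume $|y_j-z|\ge r+\sigma$. If $\|P\|\ge1$, then (2) gives $\|Q\|\ge(r+\sigma)/r-\sigma/r=1$. So this bound holds after every round.
- Assume $|y_j-z|\le r-\sigma$. Then (2) gives
$$\|Q\|-\tfrac12\eta_j\le(1-\sigma/r)\big(\|P\|-\tfrac12\eta_j\big).$$
Hence $\|T_j(z,r)\|\le\frac12\eta_j+e^{-\sigma\ell}\le\frac12\eta_j+\eta_0\le\eta_j$. ∎

In particular, for every $(2\sigma,j)$-regular $x$,

$$
\|T_j(b_j,\tfrac12)\|\le\eta_j\qquad\text{and}\qquad\|T_j(1-b_j,\tfrac12)\|\ge1.\tag{3}
$$

**Proposition 4.3.** *From a register of length $j-1$ and the twins $P_c=T_j(c,\frac12)$ for $c=0,1$, we obtain a register of length $j$ by adding $O(k)$ states.*

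*Proof.* Put $A=P_0+P_1$ and $B=(P_0\oplus1)+P_1$. The state $B^c=\langle P_0^{c+1},P_1^c\rangle$ differs from $A^c$ only in its first component, and from $A^{c+1}$ only in its second. Thus $\|B,A\oplus b\|=\|P_b\|$ for $b=0,1$. For $(2\sigma,j)$-regular $x$, (3) now gives $\|A\|\ge1$ and $\|B,A\oplus b_j\|\le\eta_j$.

Let $R_i'=R_i*A$ for $0\le i<j$, and let $R_j'=R_0*B$. By Proposition 3.5(2), $\|R_0'\|\ge1$. By Proposition 3.5(3), $\|R_i',R_0'\oplus b_i\|$ is at most $\eta_{j-1}$ for $1\le i<j$, and at most $\eta_j$ for $i=j$. ∎

We can now evaluate a circuit. On irregular biases we may get the wrong answer, but we can choose one output value $v$ for which this never happens.

**Proposition 4.4.** *Let $C$ be a Boolean circuit with $k$ inputs, and let $v\in\{0,1\}$. Let $\gamma\le\frac14$ and $\kappa$ be reciprocals of positive integers. In time polynomial in $k$, the size of $C$, $1/\gamma$ and $\log(1/\kappa)$, we can construct an acyclic coin system of out-degree at most $k+1$ and a twin $Z$ with the following property. If $x$ is $(\gamma,k)$-regular or $C(b_1,\dots,b_k)=v$, then*

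$$
\|Z\|\le\kappa\ \text{ if }C(b_1,\dots,b_k)=0,\qquad\|Z\|\ge1\ \text{ if }C(b_1,\dots,b_k)=1.
$$

*Proof.* By De Morgan's laws, we may assume that $C$ consists of $g$ binary conjunctions and disjunctions over the inputs and their negations. Take $\sigma=\gamma/4$ and $\eta=\kappa/(2^g+k)$. The twin $I$ is a register of length zero. Alternating Propositions 4.2 and 4.3 yields registers of all lengths up to $k$.

Represent input $j$ by $T_j(0,\frac12)$, its negation by $T_j(1,\frac12)$, disjunction by $+$, and conjunction by $*$. Let $W$ be the twin of the output gate. For $(2\sigma,k)$-regular $x$, (3) and Proposition 3.5 show that $\|W\|\le2^g\eta$ if the output is 0, and $\|W\|\ge1$ if it is 1.

Two more twins detect irregular biases:

$$
\begin{aligned}
N&=T_1(\tfrac12,3\sigma)*\dots*T_k(\tfrac12,3\sigma),\\
F&=F_1+\dots+F_k,\qquad\text{where }F_j=T_j(0,\tfrac12-3\sigma)*T_j(1,\tfrac12-3\sigma).
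\end{aligned}
$$

Proposition 4.2 gives the following.

- If $x$ is $(4\sigma,k)$-regular, then every $y_j$ is at least $4\sigma$ from $\frac12$, and within $\frac12-4\sigma$ of 0 or 1. So $\|N\|\ge1$ and $\|F\|\le k\eta$.
- If $x$ is not $(2\sigma,k)$-regular, take the least $j$ with $|y_j-\frac12|<2\sigma$. Then $x$ is $(2\sigma,j-1)$-regular, so $\|N\|\le\|T_j(\frac12,3\sigma)\|\le\eta$ and $\|F\|\ge\|F_j\|\ge1$.

For $v=0$, take $Z=W*N$. If the output is 0, then for every $x$ one of $\|W\|,\|N\|$ is at most $\kappa$. If it is 1 and $x$ is $(\gamma,k)$-regular, both are at least 1.

For $v=1$, take $Z=W+F$. If the output is 1, then for every $x$ one of $\|W\|,\|F\|$ is at least 1. If it is 0 and $x$ is $(\gamma,k)$-regular, their sum is at most $\kappa$.

We applied Proposition 4.2 a total of $5k$ times, and $\log(1/\eta_0)$ is polynomially bounded. So the number of states is polynomial. Each new unit is an earlier one multiplied by $\frac14$ or by $2^{1-j}r$. Hence the units, and the rescaling probabilities, which are ratios of units, have polynomially many bits. ∎

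## 5. Amplifying a distance

The unit of $Z$ is exponentially small. It is natural to run the system repeatedly, so that rare differences accumulate. However, only termination can be observed, and a run terminates once. We therefore use a construction that gains a constant factor, and nest it.

A *pointed system* has one terminal state and a distinguished live start state. The distance $d(\mathcal A,\mathcal B)$ of two pointed systems is that of their start states in the disjoint union.

**Definition 5.1.** Let $\mathcal A$ have start state $s_A$ and terminal state $c_A$, and let $0<q\le\frac12$ be rational. The pointed system $\mathcal A^q$ has the same start state, a new terminal state $\bot$ and a new state $w_A$. The state $c_A$ becomes live, and

$$
\pi(c_A)=\tfrac12\bot+\tfrac12w_A,\qquad\pi(w_A)=q\,s_A+(1-q)\,w_A.
$$

If two runs reach $c_A$ and $c_B$ at different times, their decisions to terminate cannot be coupled. This creates two opportunities for a mismatch. For small $q$, the earlier run almost always waits long enough for the later one to catch up.

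**Proposition 5.2.** *Let $\mathcal A,\mathcal B$ have duration at most $H$. Then $\mathcal A^q,\mathcal B^q$ have duration at most $2(H+1+1/q)$, and for every bias,*

$$
\big|d(\mathcal A^q,\mathcal B^q)-f(d(\mathcal A,\mathcal B))\big|\le3q(H+1),\qquad\text{where }f(\rho)=\frac{3\rho}{2+\rho}.
$$

*Proof.* From any live state of $\mathcal A^q$, the expected time up to and including the next step from $c_A$ is at most $1/q+H+1$. That step terminates with probability $\frac12$. This proves the bound on the duration.

Let $d$ and $d'$ be the distances in the old and new systems. We identify the two new terminal states, which changes no distance. Put

$$
\xi=q(H+1),\qquad\rho=d(s_A,s_B),\qquad e=d'(s_A,s_B),\qquad\bar e=d'(w_A,w_B).
$$

First, let $a$ be a state of $\mathcal A$, possibly $c_A$. Since $\mathcal K(d')(\pi(w_B),w_B)\le q$, property (K1) gives

$$
\Big|d'(a,w_B)-\sum_{a'}\pi(a)(a')\,d'(a',w_B)\Big|\le q.
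$$

Stop the run from $a$ when it first enters $\{\bot,w_A\}$. This takes at most $H+1$ steps on average, and the two outcomes are equally likely. Applying (1) with both signs, we obtain

$$
\big|d'(a,w_B)-\tfrac12(1+\bar e)\big|\le\xi.\tag{4}
$$

The same holds for $d'(w_A,b)$ whenever $b$ is a state of $\mathcal B$.

Next, the polytope of couplings of $\pi(w_A),\pi(w_B)$ has two vertices, so

$$
\bar e=\min\big\{qe+(1-q)\bar e,\ \ q\,d'(s_A,w_B)+q\,d'(w_A,s_B)+(1-2q)\bar e\big\}.
$$

Thus $\bar e\le e$. If the first term attains the minimum, then $\bar e=e$. If the second does, then (4) gives $\bar e\ge1-2\xi$. In both cases,

$$
0\le e-\bar e\le2\xi.\tag{5}
$$

Finally, on pairs $(a,b)$ of a state of $\mathcal A$ and a state of $\mathcal B$, we compare $d'$ with

$$
g(a,b)=\frac{\bar e}2+\frac{3-\bar e}4\,d(a,b).
$$

There are three cases.

- If $a=c_A$ and $b=c_B$, then $d'(a,b)=\bar e/2=g(a,b)$ by (K2).
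- Suppose $a=c_A$ and $b\ne c_B$. All successors of $b$ are states of $\mathcal B$, and so are live in $\mathcal B^q$. By (4), the cost of every coupling is within $\xi/2$ of $\frac12+\frac14(1+\bar e)=g(a,b)$. The case $a\ne c_A$, $b=c_B$ is symmetric.
- Otherwise, $d'(a,b)=\mathcal K(d')(\pi(a),\pi(b))$. The function $g$ satisfies the same equation, because it is an increasing affine function of $d$.

In the third case, choose couplings that are optimal for $g$. The resulting chain reaches one of the first two cases in finite expected time. Applying (1) to $d'-g$ with $\eta=0$ gives $d'-g\le\xi/2$. Couplings that are optimal for $d'$ give $g-d'\le\xi/2$.

Hence $|e-\bar e/2-(3-\bar e)\rho/4|\le\xi/2$. By (5), replacing $\bar e$ with $e$ adds an error of at most $\xi$. Therefore $|e(2+\rho)-3\rho|\le6\xi$, and the claim follows. ∎

The function $f$ multiplies the odds $\rho/(1-\rho)$ by $\frac32$. Its $h$-th iterate is

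$$
f^h(\rho)=\frac{\lambda\rho}{1-\rho+\lambda\rho},\qquad\text{where }\lambda=(3/2)^h.
$$

**Example 5.3.** Apply the construction $h$ times to the states of Example 2.2, with sufficiently small values of $q$. The distance is still zero at $x=\frac12$, but it is close to one once $|x-\frac12|$ is much larger than $(2/3)^h$.

We now prove the main result.

**Theorem 5.4.** *Let $C$ be a Boolean circuit with $k\ge1$ inputs, let $v\in\{0,1\}$, let $m$ be a positive integer, and let $\gamma\le\frac14$ be the reciprocal of a positive integer. In time polynomial in $k$, the size of $C$, $m$ and $1/\gamma$, we can construct a coin system of finite duration and out-degree at most $k+1$, with states $s,t$, such that*

$$
\big|d^x(s,t)-C(b_1,\dots,b_k)\big|\le2^{-m}
$$

*whenever $x$ is $(\gamma,k)$-regular or $C(b_1,\dots,b_k)=v$.*

*Proof.* Apply Proposition 4.4 with $\kappa=2^{-2m-3}$, and let $u$ be the unit of $Z$. Let $\mathcal A_0,\mathcal B_0$ be two copies of the system, with start states $Z^0$ and $Z^1$. They are acyclic, so their number of states $H_0$ bounds their duration.

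Let $h$ be least such that $\lambda=(3/2)^h$ satisfies $\lambda u\ge2^{m+1}$. Then $\lambda u\le3\cdot2^m$. Put $\xi=2^{-m-1}/(6\lambda)$, and for $0\le i<h$ define

$$
q_i=\frac{\xi}{H_i+1},\qquad\mathcal A_{i+1}=\mathcal A_i^{q_i},\qquad\mathcal B_{i+1}=\mathcal B_i^{q_i},\qquad H_{i+1}=2(H_i+1)(1+1/\xi).
$$

The number $h$ is polynomially bounded, and all these rationals have polynomially many bits. By Proposition 5.2, $H_i$ bounds the duration of $\mathcal A_i$ and $\mathcal B_i$.

Let $s,t$ be the start states of $\mathcal A_h,\mathcal B_h$, and let $\rho=u\|Z\|$. Since $f$ is $\frac32$-Lipschitz on $[0,1]$, Proposition 5.2 gives

$$
|d^x(s,t)-f^h(\rho)|\le3\xi\sum_{i<h}(3/2)^i\le2^{-m-1}.
$$

If $\|Z\|\le\kappa$, then $f^h(\rho)\le\lambda u\kappa\le2^{-m-1}$. If $\|Z\|\ge1$, then $1-f^h(\rho)\le1/(\lambda u)\le2^{-m-1}$. ∎

**Corollary 5.5.** *For every $D\ge2$ and $0<\epsilon<1$, there is a coin system of out-degree at most $D$ and size polynomial in $D/\epsilon$, with states $s,t$, that has the following property. For all $x$ outside a set of measure $\epsilon$, flipping digit $D-1$ of $x$ changes $d^x(s,t)$ by at least $1-\epsilon$.*

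*Proof.* Take $k=D-1$, $C=b_k$, $\gamma\le\epsilon/(4k)$ and $2^{-m}\le\epsilon/2$. Flipping a digit preserves measure, so both biases are regular outside a set of measure $4\gamma k$. ∎

The strong exponential time hypothesis [9] states that for every $\beta<1$ there is a clause width for which satisfiability of CNF formulas in $V$ variables cannot be decided in time $O(2^{\beta V})$.

**Corollary 5.6.** *Fix $0<\epsilon<\frac12$. For coin systems of finite duration, it is NP-hard to distinguish $\inf_xd^x(s,t)\le\epsilon$ from $\inf_xd^x(s,t)\ge1-\epsilon$. Under the strong exponential time hypothesis, there is no $\alpha>0$ for which this can be done in time $2^{(1-\alpha)D}$ times a polynomial in the input size, where $D$ is the out-degree. Both statements also hold for the supremum.*

*Proof.* Let $\varphi$ be a CNF formula in $V$ variables, and fix an integer $g\ge1$. Pad an assignment to a multiple of $g$ bits, and insert the digits $01$ after each block of $g$ bits. This gives $k=(g+2)\lceil V/g\rceil$ digits. Continuing with $0101\cdots$ defines a bias in which any $g+2$ consecutive digits include both a 0 and a 1. Its remainders all lie in $[2^{-g-2},1-2^{-g-2}]$. Since $y_j=(b_j+y_{j+1})/2$, it is $(\gamma,k)$-regular for $\gamma=2^{-g-3}$.

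Let $C$ evaluate $\neg\varphi$ on the assignment positions, ignoring the other digits. Apply Theorem 5.4 with $v=1$ and $2^{-m}\le\epsilon$. If $\varphi$ is unsatisfiable, the distance is at least $1-\epsilon$ for every $x$. Otherwise, it is at most $\epsilon$ at the encoding of a satisfying assignment. For the supremum, evaluate $\varphi$ and take $v=0$.

The out-degree is at most $(1+2/g)V+g+3$. Choosing $g$ with $(1-\alpha)(1+2/g)<1$ proves the second statement. ∎

## 6. Matching upper bounds

We first record a routine estimate. It shows that reading digits requires both a discount factor close to one and, for terminating systems, an exponential duration. It also shows that the distances in Theorem 5.4 are continuous in $x$.

**Proposition 6.1.** *In every coin system, $|d_\delta^x-d_\delta^{x'}|\le\frac{2\delta}{1-\delta}|x-x'|$ for $\delta<1$. If the duration is at most $H$, then $|d^x-d^{x'}|\le2H|x-x'|$.*

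*Proof.* By (K1) and (K2), changing the bias in both successor distributions changes their Kantorovich distance, for a fixed pseudometric, by at most $2|x-x'|$. Hence

$$
\max|d_\delta^x-d_\delta^{x'}|\le\delta\big(2|x-x'|+\max|d_\delta^x-d_\delta^{x'}|\big).
$$

For the second claim, apply (1) to $d^x-d^{x'}$, with $\eta=2|x-x'|$ and couplings that are optimal for $d^{x'}$. Then exchange $x$ and $x'$. ∎

Next we turn to the out-degree. Fix any coin system with $n$ states and out-degree $D$, not necessarily terminating.

**Definition 6.2.** The set $\Lambda$ of *critical biases* consists of $0$, $\frac12$, $1$ and all numbers $\pi(t)(A)$, where $t$ has a fixed successor distribution and $A$ is a set of states.

The set $\Lambda$ is closed under $a\mapsto1-a$ and has at most $n2^D+3$ elements. In Example 2.2, $\Lambda=\{0,\frac12,1\}$.

The next proof expresses probabilities as ratios of sums of positive products. This is a familiar route to entrywise perturbation bounds for Markov chains, such as those of O'Cinneide [14].

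**Proposition 6.3.** *For $x\notin\Lambda$, $x'\in[0,1]$ and all states $s,t$,*

$$
|d^x(s,t)-d^{x'}(s,t)|\le\frac{2n^2\,|x-x'|}{\operatorname{dist}(x,\Lambda)}.
$$

*Proof.* We may assume that $s,t$ are live and that $\theta=|x-x'|/\operatorname{dist}(x,\Lambda)<1$. Then $x,x'$ lie in the same component $J$ of $[0,1]\setminus\Lambda$.

The support of a vertex coupling of $\mu,\nu$ is a forest in the bipartite graph on their supports. Each tree has equal $\mu$-mass and $\nu$-mass. Deleting an edge shows that the mass on that edge has the form $\mu(A)-\nu(B)$. For successor distributions, every such difference is, as a function of $x$, either constant or a nonzero multiple of $x-a$ with $a\in\Lambda$. It therefore has constant sign on $J$.

Consequently, a vertex policy at one point of $J$ extends, by the same formulas, to a policy with the same support at every point of $J$. Throughout $J$, the distance is the minimum of $p^\omega(s,t)$ over these finitely many extended policies.

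Fix one of them. Let $U$ be the set of pairs of live states from which a mismatch is reachable. It does not depend on the bias in $J$. If $(s,t)\notin U$, then $p^\omega(s,t)=0$ on $J$. Otherwise, the formula for exit probabilities [7, Chapter 6, Lemma 3.3] states that

$$
p^\omega(s,t)=\frac{G_1}{G_2},\qquad G_2=\sum_\psi\ \prod_{i\in U}\omega_i(\psi(i)).\tag{6}
$$

Here $\psi$ ranges over the maps from $U$ to pairs of states that have no cycle. The sum $G_1$ is restricted to those $\psi$ whose iteration leads from $(s,t)$ to a mismatch.

Passing from $x$ to $x'$ multiplies each nonzero factor by a number in $[1-\theta,1+\theta]$. So the smaller of the two values of $p^\omega(s,t)$ is at least

$$
\Big(\frac{1-\theta}{1+\theta}\Big)^{n^2}\ge1-2n^2\theta
$$

times the larger. The same then holds for the two minima, which lie in $[0,1]$. ∎

**Theorem 6.4.** *Consider a coin system with $n$ states and out-degree $D$, and let $0<\epsilon<1$.*

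1. *For all $x$ outside a set of measure $\epsilon$, the first $D+O(\log(2n/\epsilon))$ digits of $x$ determine all distances up to $\epsilon$.*
2. *The infimum and supremum of $d^x(s,t)$ over $x\in[0,1]$ can be approximated within $\epsilon$ in time $2^D$ times a polynomial in the input size and $1/\epsilon$.*

*Proof.* Outside a set of measure $\epsilon$, we have $\operatorname{dist}(x,\Lambda)\ge\epsilon/(2|\Lambda|)$. By Proposition 6.3, changing such an $x$ by at most $\epsilon^2/(4n^2|\Lambda|)$ changes no distance by more than $\epsilon$. This proves part 1.

For part 2, let $L$ be the polynomially bounded integer of Proposition A.1, and let $E=\lceil2n^2/\epsilon\rceil$. Consider the grid consisting of $\Lambda$ and the points of $[0,1]$ of the form

$$
a\pm2^{-l}(1+i/E),\qquad a\in\Lambda,\quad1\le l\le L,\quad0\le i<E.
$$

Let $x\notin\Lambda$, let $a$ be a nearest critical bias, and put $h=|x-a|$.

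- If $h\ge2^{-L}$, some grid point is within $h/E$ of $x$, and Proposition 6.3 applies.
- If $h<2^{-L}$, Proposition A.1 applies to $x$ and the grid point $a\pm2^{-L}$ on the same side of $a$.

In both cases, $d^x(s,t)$ is within $\epsilon$ of its value at a grid point. The grid has at most $|\Lambda|(2LE+1)$ points, each with polynomially many bits. We evaluate the distance at all of them by Proposition 2.3. ∎

## 7. Conclusion

The polynomial time improvement [4] of the algorithm of [2] does not extend to systems with one unknown bias, unless $\mathrm P=\mathrm{NP}$. This holds even if we ask only for an additive error of $0.49$. Nor can the unknown safely be rounded to logarithmically many digits, since a distance can depend on polynomially many digits of a typical bias. Both difficulties are governed by the out-degree, and both disappear if it is logarithmic or the discount factor is a constant below one.

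The gadgets of Section 3 and the perturbation arguments of Section 6 adapt known techniques. To our knowledge, the digit extraction of Section 4, the amplifier of Section 5 and the resulting lower bounds are new.

Our construction tosses the unknown coin in polynomially many states. We do not know whether the lower bounds persist if only one state tosses it.

## References

1. J. Balcázar, J. Gabarró and M. Sántha. Deciding bisimilarity is P-complete. *Formal Aspects of Computing* 4, 1992.
2. F. van Breugel, B. Sharma and J. Worrell. Approximating a behavioural pseudometric without discount for probabilistic systems. *Logical Methods in Computer Science* 4(2:2), 2008.
3. J.-Y. Cai, M. Fürer and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.
4. D. Chen, F. van Breugel and J. Worrell. On the complexity of computing probabilistic bisimilarity. *FoSSaCS*, 2012.
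5. J. Desharnais, V. Gupta, R. Jagadeesan and P. Panangaden. Metrics for labelled Markov processes. *Theoretical Computer Science* 318, 2004.
6. S. Z. Fatmi, S. Kiefer, D. Parker and F. van Breugel. On the continuity of the probabilistic bisimilarity distance. *CONCUR*, 2026. arXiv:2606.27209.
7. M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.
8. L. Hutschenreiter, C. Baier and J. Klein. Parametric Markov chains: PCTL complexity and fraction-free Gaussian elimination. *GandALF*, 2017.
9. R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences* 62, 2001.
10. M. Jaeger, H. Mao, K. G. Larsen and R. Mardare. Continuity properties of distances for Markov processes. *QEST*, 2014.
11. S. Junges, J.-P. Katoen, G. A. Pérez and T. Winkler. The complexity of reachability in parametric Markov decision processes. *Journal of Computer and System Sciences* 119, 2021. arXiv:2009.13128.
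12. S. Kiefer and Q. Tang. Comparing labelled Markov decision processes. *FSTTCS*, 2020. arXiv:2009.11643.
13. S. Kiefer and Q. Tang. Minimising the probabilistic bisimilarity distance. *CONCUR*, 2024. arXiv:2406.19830.
14. C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik* 65, 1993.

## Appendix A. Distances near a critical bias

The bound of Proposition 6.3 deteriorates near $\Lambda$. We show that, sufficiently close to a critical bias, the distance is almost constant on either side.

Let $M$ be twice the product of the denominators of the fixed probabilities, and put $B=(3Mn^2)^{n^2}$.

**Proposition A.1.** *Let $0<\epsilon<1$ and $L=\lceil\log_2(4B/\epsilon)\rceil$. If $x,x'\in[0,1]$ lie strictly on the same side of $a\in\Lambda$, both within $2^{-L}$ of it, then $|d^x(s,t)-d^{x'}(s,t)|\le\epsilon$.*

*Proof.* Critical biases are multiples of $1/M$, and $2^{-L}<1/M$. So $x,x'$ lie in one component $J$ of $[0,1]\setminus\Lambda$, with endpoint $a$. It suffices to prove the bound for each quotient (6) on $J$.

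Parametrize $J$ by the distance $h$ to $a$. Each coupling entry, multiplied by $M$, has the form $\alpha+\beta h$ with integers $|\alpha|\le M$ and $|\beta|\le2M$. The sums in (6) have at most $(n^2)^{n^2}$ terms. After multiplication by $M^{|U|}$, both $G_1$ and $G_2$ are therefore integer polynomials in $h$ whose coefficients have absolute sum at most $B$.

For small $h>0$, we have $0\le G_1\le G_2$ and $G_2>0$. Hence the highest power of $h$ that divides $G_2$ also divides $G_1$. After cancelling it, we have $G_2(0)\ge1$ and $|G_i(h)-G_i(0)|\le Bh$. For $p(h)=G_1(h)/G_2(h)\in[0,1]$, this gives

$$
\left|p(h)-\frac{G_1(0)}{G_2(0)}\right|=\frac{\big|p(h)\,(G_2(0)-G_2(h))+G_1(h)-G_1(0)\big|}{G_2(0)}\le2Bh.
$$

The values at $x$ and $x'$ thus differ by at most $4B\,2^{-L}\le\epsilon$. ∎
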